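\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Which Networks Can Be Learned from Contagion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amin, Heidari, and Kearns introduced the problem of learning an undirected
network when each run of the independent cascade process reveals only its
seeds and its final infected set. Exact recovery was known for trees, for
certain tree-like networks, and for networks of bounded degree. We determine
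which networks can be learned. Let $\eta$ be the smallest probability, over
distinct vertices $u$ and $v$, that a contagion started at $u$ misses $v$.
When the infection probabilities are bounded away from $0$ and $1$, one
algorithm learns every $n$-vertex network from $\poly(n)/\eta^2$ active
queries, in time polynomial in $n$ and $1/\eta$. Conversely, every network
needs $\Omega(1/\eta)$ queries to be told apart from some network that
differs from it in one edge, and the exponent $2$ cannot be lowered in
general. We prove a similar characterization for individual edges and for
the passive model. The main step is a bound on the inverse of the matrix of
connection probabilities, which we derive from a positivity theorem in the
recent proofs of the Kozma--Nitzan conjecture.
\end{abstract}

\section{Introduction}
\label{section:intro}

When a disease, a rumor, or a product spreads through a population, one can
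often find out who was eventually reached. It is much harder to find out when
each person was reached, or by whom. It is therefore natural to ask whether
the final outcomes of many contagions reveal the network that carried them.

We study this question for the {\em independent cascade
model}~\cite{GLM2001,KKT2003}. Most work on inferring the network in this
model uses infection times (e.g.,~\cite{GLK2010,NS2012,ACKP2013}). Amin,
Heidari, and Kearns~\cite{AHK2014} removed the times. Their learner sees only
the seed set, which it chooses in the {\em active model} and which is random
in the {\em passive model}, and the final infected set. They learned trees in
both models and gave experimental evidence that many other networks can be
learned. Supeesun and Fakcharoenphol~\cite{SF2017} confirmed this in the
active model for networks with large girth and low path growth rate, and for
networks with bounded degree.

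There is one evident obstacle to going further. If two vertices are almost
always infected together, then an edge between them has almost no visible
effect. We prove that, up to polynomial factors, this is the only obstacle.

{\bf General networks.} Suppose that for every two vertices $u$ and $v$, a
contagion started at $u$ misses $v$ with at least inverse polynomial
probability. Then the network can be learned exactly in polynomial time. No
assumption is made on degrees, cycles, or numbers of paths, and typical
contagions may infect most of the network. The guarantee is also local. An
edge is recovered as soon as its two ends satisfy the condition, even if the
network has a dense core that cannot be learned.

{\bf The passive model.} With random seeds, the network can be learned in
polynomial time whenever every two vertices end in different states with at
least inverse polynomial probability.

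{\bf Lower bounds.} These conditions are necessary, network by network. We
also show that our query bound in the active model has the optimal exponent
in the probability of missing a vertex.

Section~\ref{section:problem} defines the problem, reviews earlier work, and
states our results. Section~\ref{section:sums} proves the inequality on which
the algorithms rest. Sections~\ref{section:active} and~\ref{section:passive}
treat the two models, and Section~\ref{section:lower} proves the lower bounds.

\section{Definitions and Results}
\label{section:problem}

A {\em network} is an undirected graph $G=(V,E)$ on $n\ge2$ vertices in which
each edge $uv$ has an infection probability $p_{uv}\in(0,1)$, the same in both
directions. We set $p_{uv}=0$ for $uv\notin E$, and write $N=\binom n2$ for
the number of pairs. A contagion starts with a seed set $S$ infected. Each
newly infected vertex $u$ makes one attempt on each uninfected neighbor $v$,
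and the attempt succeeds with probability $p_{uv}$, independently of the
others.

Since each edge is tried at most once, we may toss its coin in advance.
Declare each edge $e$ {\em active} independently with probability $p_e$, and
call the vertex sets of the connected components of the active subgraph {\em
clusters}. The final infected set is then $C(S)$, the union of the clusters
that meet $S$. We write $C(u)$ for $C(\{u\})$. The event $C(S)=A$ depends
only on the edges with an end in $A$. Hence, given this event, the remaining
clusters are distributed as those of the network $G-A$.

The learner is given $V$ and a {\em contagion parameter} $\Delta\in(0,1/2]$
such that $\Delta\le p_e\le1-\Delta$ for all $e\in E$. We call such a network
a {\em $\Delta$-network}, and put $W=1+\ln(1/\Delta)$. In each {\em round}
the learner sees $S$ and $C(S)$ for a fresh contagion. In the active model it
chooses $S$, possibly adaptively. In the passive model each vertex $v$ joins
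$S$ independently with an unknown probability $r_v\in(0,1)$, and we write
$r=\min_v r_v$. The goal is to return $E$. Running times count operations on
real numbers, including exponentials and tosses of biased coins.

{\bf Previous Results.} Amin {\em et al.}~\cite{AHK2014} learn trees with
probability $1-\delta$ from $O(\frac n{\Delta^2}\log\frac n\delta)$ active
queries, and also in the passive model. For other networks they proposed the
$K$-lifts algorithm, which ranks pairs $(u,v)$ by how much seeding $u$ raises
the probability of infecting $v$. It learns cycles, but fails on a star
joined to a cycle.

Supeesun and Fakcharoenphol~\cite{SF2017} obtain the same query bound when
any two vertices are joined by at most $\rho^d$ paths of each length $d$,
where $\rho(1-\Delta)<1$, and the girth is large in terms of $\rho$ and
$\Delta$. For maximum degree $D$ they use
$O(\frac n{\Delta^{2D}}\log\frac n\delta)$ queries, by waiting for contagions
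that infect exactly two vertices. Hoffmann and Caramanis~\cite{HC2019} learn
trees and bounded-degree networks from the infected sets of contagions with a
random source. Narasimhan, Parkes, and Singer~\cite{NPS2015} bound the number
of samples needed to predict infection probabilities in a general network,
which does not give the edges. We know of no earlier characterization of the
networks whose edges can be learned.

We use two known tools. The first is a positivity theorem from the 2026
proofs~\cite{L2026,O2026} of a conjecture of Kozma and Nitzan~\cite{KN2024}
in percolation theory, in the form given by Gou\'er\'e~\cite{G2026}. The
second is a convexity property of random subsets of a matroid, due to Dughmi,
Roughgarden, and Yan~\cite{DRY2011}. They appear below as
Theorem~\ref{thm:positivity} and Lemma~\ref{lemma:hessian}.

{\bf Our Results.} Define the {\em separation} of a pair, of a vertex, and of
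the network by
\[
\sigma_{uv}=\Pr[v\notin C(u)],\qquad
\eta_u=\min_{v\ne u}\sigma_{uv},\qquad
\eta=\min_u\eta_u .
\]
For the passive model, let $\pi_{uv}$ be the probability that exactly one of
$u$ and $v$ is infected in a round, and let $\pi_u=\min_{v\neq u}\pi_{uv}$ and
$\pi=\min_u\pi_u$. All these numbers are positive.

A lower bound for an individual network must exclude the algorithm that
always outputs that network. So we call an algorithm {\em sound} if, on every
$\Delta$-network, it returns a wrong edge set with probability at most $1/3$.
A sound algorithm may give up or run forever. It {\em learns} a network within
a given budget if it returns $E$ within that budget with probability at least
$2/3$.

\begin{theorem}\label{thm:main}
Fix $\Delta$, and let $\mathcal F$ be any family of $\Delta$-networks. In the
active model the following are equivalent.
\begin{enumerate}
\item[(a)] $\eta\ge1/\poly(n)$ throughout $\mathcal F$.
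\item[(b)] A sound algorithm learns every member of $\mathcal F$ in
$\poly(n)$ time.
\item[(c)] A sound algorithm learns every member of $\mathcal F$ in
$\poly(n)$ rounds.
\end{enumerate}
The same holds in the passive model with $\pi$ in place of $\eta$, provided
that $r\ge1/\poly(n)$.
\end{theorem}

Theorems~\ref{thm:exact} and~\ref{thm:passive} show that (a) implies (b), and
Theorem~\ref{thm:lower} shows that (c) implies (a). In the active model, the
number of rounds needed for any given network lies between
\[
\frac{\Delta}{3\eta}
\qquad\mbox{and}\qquad
O\Big(\frac{n^{11}W^2}{\Delta^2\eta^2}\log n\Big),
\]
and the algorithm does not need to know $\eta$. No upper bound of the form
$\poly(n/\Delta)\,\eta^{-c}$ with $c<2$ is possible
(Theorem~\ref{thm:square}).

The local version is as follows. In any network, $p_{uv}$ can be estimated
to within $\epsilon$ from $\poly(n,W)/(\epsilon^2\eta_u\eta_v)$ rounds
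(Theorem~\ref{thm:estimate}). Certifying that an edge $uv$ is present takes
$\Omega(\Delta/\min\{\eta_u,\eta_v\})$ rounds (Theorem~\ref{thm:lower}).

We have not optimized the power of $n$. On their own classes of networks, the
algorithms of~\cite{AHK2014,SF2017} have a much better dependence on $n$.

\section{Learning Weights from Cluster Sums}
\label{section:sums}

Place real weights of either sign on the vertices of a network. This section
shows that the weight of a well-separated vertex cannot be hidden by
cancellation: it forces the total weights of the clusters to be large in mean
square. We then prove the same for weights on pairs. The direct argument
waits for $u$ to be a cluster by itself, which has probability exponentially
small in the degree of $u$. To avoid this loss, we expose the clusters in a
suitable order.

Let $x_1,\dots,x_k$ be distinct vertices. Let $\cD_j$ be the event that
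$C(x_j)$ contains none of $x_1,\dots,x_{j-1}$, and let $d_j=\Pr[\cD_j]>0$.
Define the $k\times k$ matrices $H$ and $\Gamma$ by
\[
H_{ij}=\Pr[x_i\in C(x_j)\mid\cD_j],\qquad \Gamma=I-H^{-1}.
\]
Here $H$ is lower triangular with unit diagonal, so $\Gamma$ is strictly lower
triangular.

\begin{theorem}[{\cite{L2026,O2026}; see \cite[Theorem 2]{G2026}}]
\label{thm:positivity}
All entries of $\Gamma$ are nonnegative, and
$\sum_{j<i}\Gamma_{ij}=1-d_i$ for every $i$.
\end{theorem}

Since this result is recent, we include its proof. The argument is the one
presented in~\cite{G2026}, and its resampling operator goes back to van den
Berg, H\"aggstr\"om, and Kahn~\cite{BHK2006}.

\begin{proof}
Extending the list leaves the existing entries of $H$ and $\Gamma$ unchanged,
so assume that it contains every vertex. The $j$th column of $H$ is
$\mu_j=\Ex[\one_{C(x_j)}\mid\cD_j]$, where $\one_A$ is the indicator vector of
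$A$. The clusters $C(x_j)$ for which $\cD_j$ occurs partition $V$. Thus
$Hd=\one_V$, which gives the row sums.

Let $\cK_j$ be the closed cone of nonnegative combinations of
$\mu_j,\dots,\mu_k$, with $\cK_{k+1}=\{0\}$. Fix $j$, and put
$T=\{x_1,\dots,x_{j-1}\}$, $X=C(x_j)$, and $Y=C(T)$. We claim that for every
nondecreasing function $F$ on the sets that contain $x_j$ and avoid $T$,
\[
c(F):=\mathrm{Cov}\big(F(X),\one_X\mid\cD_j\big)\in\cK_{j+1}.
\]
For $F(X)=\one[|X|\ge2]$, the vector $c(F)$ is a positive multiple of
$\mu_j-\one_{\{x_j\}}=\sum_i\Gamma_{ij}\mu_i$. So the claim implies
$\Gamma_{ij}\ge0$.

We prove the claim by downward induction on $j$. Write $C^B$ for clusters
formed after deleting the vertex set $B$. Let $f(B)=\Ex F(C^B(x_j))$ and
$PF(A)=\Ex f(C^A(T))$. Then $f$ is nonincreasing and $PF$ is nondecreasing.
On $\cD_j$ we have $\Ex[F(X)\mid Y]=f(Y)$ and $\Ex[f(Y)\mid X]=PF(X)$.

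Let $R=f(Y)-F(X)$ on $\cD_j$ and $R=0$ elsewhere, so that $\Ex[R\mid Y]=0$.
On $\cD_j$ we have
$\one_X=\one_{V\setminus Y}-\sum_{i>j}\one[\cD_i]\one_{C(x_i)}$. Therefore
\begin{equation}\label{eq:step}
d_j\big(c(F)-c(PF)\big)=-\Ex[R\one_X]
=\sum_{i>j}\Ex\big[\one[\cD_i]\,\psi(C(x_i))\,\one_{C(x_i)}\big],
\end{equation}
where $\psi(A)$ is the mean of $R$ given that $A$ is a cluster, for $A$
disjoint from $T\cup\{x_j\}$. Writing $Y_A=C^A(T)$, we have
\[
\psi(A)=\Ex\Big[\one[x_j\notin Y_A]
\big(F(C^{Y_A}(x_j))-F(C^A(x_j))\big)\Big].
\]
Here we replaced $f(Y_A)$ by $F(C^{Y_A}(x_j))$. This is allowed because the
event $Y_A=B$ depends only on edges meeting $B$, while $C^B(x_j)$ depends
only on the other edges.

If $x_j\notin Y_A$, then $C^A(x_j)$ avoids $Y_A$ and so lies in
$C^{Y_A}(x_j)$. The integrand is thus nonnegative. When $A$ grows, both $Y_A$
and $C^A(x_j)$ shrink, so the integrand does not decrease. Hence $\psi$ is
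nonnegative and nondecreasing. The $i$th term of~(\ref{eq:step}) is $d_i$
times the sum of a nonnegative multiple of $\mu_i$ and a covariance, which
lies in $\cK_{i+1}$ by induction. So $c(F)-c(PF)\in\cK_{j+1}$; for $j=k$ this
holds because the sum is empty.

Iterating gives $c(F)-c(P^tF)\in\cK_{j+1}$ for all $t$. Every value of $PF$
is an average of values of $F$ in which the set $\{x_j\}$ has weight at least
$\prod_{v\ne x_j}(1-p_{x_jv})>0$. Hence the oscillation of $P^tF$ tends to
zero, $c(P^tF)\to0$, and the claim follows.
\end{proof}

The next lemma is our key step. For $y\in\mathbb R^V$ write
$y(A)=\sum_{x\in A}y_x$. Sums over $C$ range over all clusters.

\begin{lemma}\label{lemma:vertex}
Let $u\in U\subseteq V$, and let $y\in\mathbb R^V$ vanish outside $U$. Then
\[
y_u^2\le\bigg(1+\sum_{v\in U\setminus\{u\}}
\frac{(1-\sigma_{uv})^2}{\sigma_{uv}}\bigg)\,\Ex\sum_C y(C)^2 .
\]
\end{lemma}

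\begin{proof}
List $U$ as $x_1=u,x_2,\dots,x_k$ so that $h_i=\Pr[x_i\in C(u)]$ is
nonincreasing in $i$. The vector $h$ is the first column of $H$, and $h_1=1$.
Since $(I-\Gamma)H=I$, Theorem~\ref{thm:positivity} gives, for $i\ge2$,
\[
h_i=\sum_{j<i}\Gamma_{ij}h_j
\ge\Gamma_{i1}(1-h_i)+h_i\sum_{j<i}\Gamma_{ij}
=\Gamma_{i1}(1-h_i)+h_i(1-d_i).
\]
Thus $\Gamma_{i1}\le d_ih_i/(1-h_i)$. The first equality also gives
$0\le\Gamma_{i1}\le h_i$. Multiplying the two bounds, we get
\begin{equation}\label{eq:gamma}
\frac{\Gamma_{i1}^2}{d_i}\le\frac{h_i^2}{1-h_i}.
\end{equation}
The right side does not involve $d_i$, which may be exponentially small.

Let $a_j=\Ex[y(C(x_j))\mid\cD_j]=\sum_iy_{x_i}H_{ij}$. Inverting $H$ gives
$y_u=a_1-\sum_{i\ge2}\Gamma_{i1}a_i$. As $d_1=1$, the Cauchy--Schwarz
inequality yields
\[
y_u^2\le\Big(1+\sum_{i\ge2}\frac{\Gamma_{i1}^2}{d_i}\Big)\sum_{i}d_ia_i^2 .
\]
We bound the first factor by~(\ref{eq:gamma}). For the second, the clusters
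$C(x_i)$ for which $\cD_i$ occurs are distinct, so Jensen's inequality gives
\[
\sum_id_ia_i^2\le\sum_i\Ex\big[\one[\cD_i]\,y(C(x_i))^2\big]
\le\Ex\sum_Cy(C)^2.\qedhere
\]
\end{proof}

If $\tau$ is the matrix of connection probabilities
$\tau_{uv}=\Pr[v\in C(u)]$, then $\Ex\sum_Cy(C)^2=y^{\top}\tau y$. So the
lemma gives $(\tau^{-1})_{uu}\le n/\eta_u$ in every network.

Now let $z$ assign a real weight to each unordered pair of vertices. For
disjoint sets $A$ and $B$, let $z(A,B)=\sum_{a\in A,\,b\in B}z_{ab}$. Define
\[
Q(z)=\Ex\sum_{\{C,C'\}}z(C,C')^2,
\]
where the sum is over unordered pairs of distinct clusters.

\begin{theorem}\label{thm:pair}
Let $U\subseteq V$ have size $k\geq2$, and let $z$ vanish on all pairs not
contained in $U$. For $u\in U$ put
$\eta^U_u=\min_{x\in U\setminus\{u\}}\sigma_{ux}$. Then for all distinct
$u,v\in U$,
\[
\eta^U_u\,\eta^U_v\,z_{uv}^2\le2k^3Q(z).
\]
\end{theorem}

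\begin{proof}
We apply Lemma~\ref{lemma:vertex} once for each end of the pair. Let
$A\not\ni v$, and condition on $A$ being a cluster. The other clusters are
those of $G-A$, where every separation is at least its value in $G$. Apply
the lemma in $G-A$ to the vertex $v$, the set $U\setminus A$, and the weights
$y_x=z(A,\{x\})$. Its factor is at most $k/\eta^U_v$, so
\[
z(A,\{v\})^2\le\frac k{\eta^U_v}\,
\Ex\Big[\sum_{C'\ne A}z(A,C')^2\,\Big|\,A\mbox{ is a cluster}\Big].
\]
Multiplying by the probability that $A$ is a cluster and summing over $A$,
we get
\begin{equation}\label{eq:first}
\Ex\sum_{C\not\ni v}z(C,\{v\})^2\le\frac{2k}{\eta^U_v}\,Q(z).
\end{equation}

Next let $y_x=z_{xv}$ for $x\ne v$, and choose $y_v$ so that $y(V)=0$. Then
$y(C(v))=-\sum_{C\not\ni v}y(C)$, and this sum has at most $k-1$ nonzero
terms. By the Cauchy--Schwarz inequality,
\[
\sum_Cy(C)^2\le k\sum_{C\not\ni v}y(C)^2=k\sum_{C\not\ni v}z(C,\{v\})^2 .
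\]
Lemma~\ref{lemma:vertex} in $G$ gives
$z_{uv}^2=y_u^2\le(k/\eta^U_u)\,\Ex\sum_Cy(C)^2$. Combining these two bounds
with~(\ref{eq:first}) proves the theorem.
\end{proof}

\section{Learning General Networks in the Active Model}
\label{section:active}

Instead of testing pairs one at a time, we fit all the probabilities at once
by minimizing a convex function. Theorem~\ref{thm:pair} will bound its
curvature from below.

A vector $x\in[0,W]^N$, indexed by pairs, describes the network in which pair
$e$ is active with probability $1-\exp(-x_e)$. We write $\Pr_x$, $\Ex_x$,
$\sigma(x)$, and $Q_x$ for the quantities of this network. The unknown network
corresponds to the vector $w\in[0,W]^N$ with $w_e=-\ln(1-p_e)$, and we keep
the notation $\sigma=\sigma(w)$ and $Q=Q_w$. Let $K(x)$ be the expected number
of clusters under $\Pr_x$, and define
\[
L(x)=K(x)+\langle\sigma,x\rangle .
\]
The following computation is the case of graphs in~\cite{DRY2011}.

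\begin{lemma}\label{lemma:hessian}
We have $\nabla K(x)=-\sigma(x)$ and $z^{\top}\nabla^2K(x)z=Q_x(z)$. In
particular, $L$ is convex and $\nabla L(w)=0$.
\end{lemma}

\begin{proof}
For any function $\phi$ of the set $\omega$ of active pairs,
\[
\frac{\partial}{\partial x_e}\Ex_x\phi(\omega)
=\exp(-x_e)\,\Ex_x[\phi(\omega\cup\{e\})-\phi(\omega\setminus\{e\})]
=\Ex_x[\phi(\omega\cup\{e\})-\phi(\omega)].
\]
Adding $e$ lowers the number of clusters by one if its ends lie in different
clusters, and otherwise changes nothing. This gives the gradient. Adding $f$
connects the previously separated ends of $e$ exactly when $e$ and $f$ join
the same two distinct clusters. So $\partial_e\partial_fK$ is the probability
of that event, also when $e=f$. Summing against $z_ez_f$ gives $Q_x(z)$.
\end{proof}

Other networks in the box $[0,W]^N$ may have much smaller separation than the
true one. The next lemma shows that only the curvature at $w$ matters.

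\begin{lemma}\label{lemma:growth}
For every $x\in[0,W]^N$, we have $Q(x-w)\le4n^2W\,(L(x)-L(w))$.
\end{lemma}

\begin{proof}
Let $z=x-w$, $w^t=w+tz$, and $t_0=1/(n^2W)\le1/4$. Fix $t\in[0,t_0]$ and a
pair $e$. By concavity, $1-\exp(-w^t_e)\ge(1-t)p_e$. Also
$\exp(-w^t_e)\ge(1-tW)(1-p_e)$. Since $W\ge1$, every set $\omega$ of pairs
satisfies
\[
\Pr\nolimits_{w^t}[\omega]\ge(1-tW)^N\Pr\nolimits_w[\omega]
\ge\tfrac12\Pr\nolimits_w[\omega].
\]
Hence $Q_{w^t}(z)\ge Q(z)/2$. By Lemma~\ref{lemma:hessian} and Taylor's
formula,
\[
L(x)-L(w)=\int_0^1(1-t)\,Q_{w^t}(z)\,dt\ge\frac{t_0}4\,Q(z).\qedhere
\]
\end{proof}

The only unknown part of $L$ is $\sigma$. Query each single vertex $m$ times,
let $A_1,\dots,A_{nm}$ be the infected sets, and put
\begin{equation}\label{eq:estimator}
\hat\sigma_e=\frac1{2m}\sum_{i=1}^{nm}
\frac{\one[\mbox{exactly one end of $e$ lies in $A_i$}]}{|A_i|}.
\end{equation}
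This estimate has little noise in the directions in which $L$ has little
curvature. That property is what gives the optimal power of $\eta$.

\begin{lemma}\label{lemma:variance}
We have $\Ex\hat\sigma=\sigma$, and
$\mathrm{Var}\,\langle\hat\sigma,z\rangle\le\frac n{2m}Q(z)$ for every $z$.
\end{lemma}

\begin{proof}
In a sum over all seeds $s\in V$ of a function of $C(s)$, each cluster $C$ is
counted $|C|$ times. Thus $\Ex\hat\sigma_e$ is half the expected number of
clusters that contain exactly one end of $e$, which is $\sigma_e$.

Next,
$\langle\hat\sigma,z\rangle=\frac1{2m}\sum_iz(A_i,V\setminus A_i)/|A_i|$ is a
sum of independent terms. By the same counting and the Cauchy--Schwarz
inequality, its variance is at most
\[
\frac1{4m}\,\Ex\sum_C\frac{z(C,V\setminus C)^2}{|C|}
\le\frac n{4m}\,\Ex\sum_C\sum_{C'\ne C}z(C,C')^2=\frac n{2m}Q(z).\qedhere
\]
\end{proof}

We never evaluate $K$, because one simulated sample gives an unbiased
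estimate of its gradient. We use the standard guarantee for projected
stochastic gradient descent~\cite{NJLS2009}. Let $f$ be convex and
differentiable on $[0,W]^N$. Let $x^{t+1}$ be the projection of
$x^t-\gamma g^t$ onto this box, where $g^t$ has mean $\nabla f(x^t)$ given the
past and all its coordinates lie in $[-B,B]$. With $\gamma=W/(B\sqrt T)$, the
average $\bar x$ of $x^1,\dots,x^T$ satisfies
\begin{equation}\label{eq:sgd}
\Ex f(\bar x)-\min f\le\frac{NWB}{\sqrt T}.
\end{equation}
Algorithm~\ref{alg:fit} applies this method to
$\hat L(x)=K(x)+\langle\hat\sigma,x\rangle$.

\algsetup{indent=2em}
\begin{algorithm}[ht]
\caption{Estimating the infection probabilities of an arbitrary network}
\label{alg:fit}
\begin{algorithmic}
\STATE query each seed set $\{s\}$, $s\in V$, for $m$ rounds, and compute
$\hat\sigma$ by~(\ref{eq:estimator})
\STATE $x^1\leftarrow0$
\FOR{$t=1$ to $m^2$}
  \STATE simulate a set $\omega$ of active pairs from $\Pr_{x^t}$
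  \FORALL{pairs $e$}
    \STATE $g_e\leftarrow\hat\sigma_e-
      \one[\mbox{the ends of $e$ are in different clusters of $\omega$}]$
    \STATE $x^{t+1}_e\leftarrow$ the point of $[0,W]$ nearest to
      $x^t_e-\frac{2W}{nm}g_e$
  \ENDFOR
\ENDFOR
\STATE $\hat w\leftarrow$ the average of $x^1,\dots,x^{m^2}$
\RETURN $\hat p_e=1-\exp(-\hat w_e)$ for every pair $e$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:estimate}
Let $G$ be any network with all infection probabilities at most $1-\Delta$.
Algorithm~\ref{alg:fit} uses $nm$ rounds and $O(n^3m+n^2m^2)$ time, and
\[
\Ex\Big[\max_{u\ne v}\ \eta_u\eta_v\,(\hat p_{uv}-p_{uv})^2\Big]
\le\frac{10\,n^{10}W^2}m .
\]
\end{theorem}

\begin{proof}
Let $z=\hat w-w$ and $\xi=\hat\sigma-\sigma$. There are two sources of error.

The first is the optimization error $Z_1=\hat L(\hat w)-\min\hat L$. Since
$0\le\hat\sigma_e\le n/2$, we can apply~(\ref{eq:sgd}), conditionally on
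$\hat\sigma$, with $B=n/2$ and $T=m^2$. This gives $\Ex Z_1\le n^3W/(4m)$.

The second is the sampling error. By Theorem~\ref{thm:pair} with $U=V$, the
quadratic form $Q$ is positive definite. Take a basis $b_1,\dots,b_N$ that is
orthonormal for $Q$, and let $Z_2=\sum_i\langle\xi,b_i\rangle^2$. Then
$|\langle\xi,z\rangle|\le\sqrt{Z_2Q(z)}$, and Lemma~\ref{lemma:variance} gives
$\Ex Z_2\le Nn/(2m)\le n^3/(4m)$.

Put $\Lambda=4n^2W$. By Lemma~\ref{lemma:growth},
\[
Q(z)\le\Lambda\big(\hat L(\hat w)-\hat L(w)-\langle\xi,z\rangle\big)
\le\Lambda Z_1+\Lambda\sqrt{Z_2Q(z)}
\le\Lambda Z_1+\frac{\Lambda^2Z_2}2+\frac{Q(z)}2 .
\]
Therefore
\[
\Ex Q(z)\le2\Lambda\,\Ex Z_1+\Lambda^2\,\Ex Z_2
\le\frac{(2n^5+4n^7)W^2}m\le\frac{5n^7W^2}m .
\]
Finally, $|\hat p_{uv}-p_{uv}|\le|z_{uv}|$, and Theorem~\ref{thm:pair} gives
$\eta_u\eta_vz_{uv}^2\le2n^3Q(z)$ for all pairs simultaneously.
\end{proof}

For exact recovery, it remains to choose $m$ without knowing $\eta$.

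\begin{theorem}\label{thm:exact}
There is an algorithm that is given only $V$, $\Delta$, and $\delta$, and has
the following property. On every $\Delta$-network, with probability at least
$1-\delta$, it returns $E$ after
$O\big(\frac{n^{11}W^2}{\Delta^2\eta^2}\log\frac n\delta\big)$ rounds with
single seeds, in time polynomial in this number.
\end{theorem}

\begin{proof}
Let $k=\lceil6\ln(2n^2/\delta)\rceil$. A {\em pass} queries each single vertex
once. Make passes until, for every ordered pair $(u,v)$ of distinct vertices,
the contagion from $u$ has missed $v$ at least $k$ times. Let $J$ be the
number of passes.

By the Chernoff bound, a pair with $\sigma_{uv}=\eta$ has $k$ misses within
$k/(2\eta)$ passes with probability at most $\exp(-k/6)$. Any given pair has
fewer than $k$ misses in $\lceil2k/\eta\rceil$ passes with probability at most
$\exp(-k/4)$. So with probability at least $1-\delta/2$ we have
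$k/(2\eta)<J\le3k/\eta$, and then $\hat\eta=k/(2J)$ lies in $[\eta/6,\eta]$.

Assume this, and run Algorithm~\ref{alg:fit} on fresh rounds with
$m=\lceil160\,n^{10}W^2/(\Delta\hat\eta)^2\rceil$. By
Theorem~\ref{thm:estimate} and Markov's inequality, with probability at least
$3/4$ all errors are below $\Delta/2$, in which case
$\{e:\hat p_e\ge\Delta/2\}=E$. Repeat this $\lceil8\ln(2/\delta)\rceil$ times
and return the most frequent answer. By Hoeffding's inequality it is wrong
with probability at most $\delta/2$.
\end{proof}

A purely combinatorial consequence follows. If deleting $\lambda$ edges
disconnects $u$ from $v$, then $\sigma_{uv}\ge\Delta^\lambda$. So Menger's
theorem gives the next statement.

\begin{corollary}\label{corollary:cut}
If no two vertices of a $\Delta$-network are joined by more than $\lambda$
edge-disjoint paths, then it can be learned with probability $1-\delta$ from
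$\poly(n/\Delta)\,\Delta^{-2\lambda}\log\frac n\delta$ rounds.
\end{corollary}

We have $\lambda=1$ for trees, and $\lambda=2$ for the network on which
$K$-lifts fails. In general $\lambda$ is at most the second largest degree,
and it can be far smaller. Wheels and cactus graphs have $\lambda\le3$,
although they can have both triangles and unbounded degrees.

The large-girth networks of~\cite{SF2017} are also covered by
Theorem~\ref{thm:exact}. If the girth is $g$, then two vertices are joined by
at most one path shorter than $g/2$. By~\cite[Corollary 3.3]{SF2017}, the
probability that some longer path between them is active is at most
$\Delta^2/4$. Hence $\eta\ge\Delta-\Delta^2/4$.

\section{Learning General Networks in the Passive Model}
\label{section:passive}

We represent random seeds by an extra vertex. Let $G^+$ be obtained from $G$
by adding a vertex $o$ and, for each $v\in V$, an edge $ov$ with probability
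$r_v$. A round of the passive model is a sample of $G^+$ in which $S$ is the
set of vertices with an active edge to $o$. The infected set $A$ is the
cluster of $o$ with $o$ removed. We mark quantities of $G^+$ with a plus sign.

The learner cannot see whether two uninfected vertices share a cluster. It
can still estimate the probability that they do.

\begin{lemma}\label{lemma:passive}
For distinct $u,v\in V$, we have $\sigma^+_{uv}\ge\pi_{uv}$ and
\[
\sigma^+_{uv}=\Pr[v\in A,\ u\notin A]+\Pr[v\notin A\mid u\in S].
\]
\end{lemma}

\begin{proof}
If exactly one of $u$ and $v$ is infected, then they lie in different clusters
of $G^+$. This gives the inequality.

For the identity, split the event that they lie in different clusters
according to whether $v\in A$. The part with $v\in A$ gives the first term.
The other part is the event that $v$ is connected to neither $o$ nor $u$. This
event does not depend on the state of the edge $ou$, and when $ou$ is active
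it is the event $v\notin A$.
\end{proof}

\begin{theorem}\label{thm:passive}
For every integer $T\ge1$ there is a passive algorithm that observes at most
$2nT/r$ rounds in expectation and, on every $\Delta$-network, returns $\hat p$
with
\[
\Ex\Big[\max_{u\ne v}\ \pi_u\pi_v\,(\hat p_{uv}-p_{uv})^2\Big]
\le\frac{8n^7W^2}{\sqrt T}.
\]
Moreover, an algorithm given only $V$, $\Delta$, and $\delta$ returns $E$ in
time $\poly(n,\frac1\Delta,\frac1r,\frac1\pi,\log\frac1\delta)$ with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $x\in[0,W]^N$ describe the pairs inside $V$, while the edges at $o$ keep
their true probabilities. Let $K^+(x)$ be the expected number of clusters, and
let $L^+(x)=K^+(x)+\sum_{e\subseteq V}\sigma^+_ex_e$. The proofs of
Lemmas~\ref{lemma:hessian} and~\ref{lemma:growth} apply unchanged to $L^+$,
with $z$ extended by zero to the pairs containing $o$. Apply
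Theorem~\ref{thm:pair} to $G^+$ with $U=V$. Together with
Lemma~\ref{lemma:passive}, it gives
\begin{equation}\label{eq:passive}
\pi_u\pi_v\,(x_{uv}-w_{uv})^2\le2n^3Q^+(x-w)
\le8n^5W\,\big(L^+(x)-L^+(w)\big).
\end{equation}

We run $T$ steps of projected stochastic gradient descent on $L^+$. At step
$t$, observe a fresh round $(S,A)$. Then, for each $u\in V$ in turn, observe
rounds until $u$ is a seed, and let $A^u$ be the infected set of that round.
Simulate the pairs inside $V$ from $\Pr_{x^t}$, add the edges from $o$ to $S$,
and call the result $\omega$. For each pair, written in a fixed order
$(u,v)$, put
\[
g^t_{uv}=\one[v\in A,\,u\notin A]+\one[v\notin A^u]
-\one[\mbox{$u,v$ are in different clusters of $\omega$}].
\]
By Lemma~\ref{lemma:passive}, the mean of $g^t$ given the past is
$\nabla L^+(x^t)$. A step uses at most $1+n/r$ rounds in expectation and needs
no knowledge of the $r_v$. By~(\ref{eq:sgd}) with $B=2$, the average iterate
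$\hat w$ satisfies $\Ex L^+(\hat w)-L^+(w)\le n^2W/\sqrt T$. With
$\hat p_e=1-\exp(-\hat w_e)$, the first claim follows from~(\ref{eq:passive}).

For the second claim, follow the proof of Theorem~\ref{thm:exact} with
$\delta/2$ in place of $\delta$. A pass is now a single round, and we count
for each pair the rounds in which exactly one of its vertices is infected.
This gives $\hat\pi\in[\pi/6,\pi]$. Take
$T=\lceil128\,n^7W^2/(\Delta\hat\pi)^2\rceil^2$, threshold at $\Delta/2$, and
return the most frequent answer as before. If there are $\ell$ waits in all,
then with probability at least $1-\delta/2$ none lasts more than
$\lceil r^{-1}\ln(2\ell/\delta)\rceil$ rounds.
\end{proof}

\section{Limits on Learning}
\label{section:lower}

All our lower bounds use the following coupling argument.

\begin{lemma}\label{lemma:coupling}
Let $G$ and $G'$ be networks on $V$. Suppose that one round in $G$ and one
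round in $G'$ can be coupled so that their outcomes differ with probability
at most $\theta$; in the active model, suppose this for every seed set. If an
algorithm gives some answer within $M$ rounds with probability at least $2/3$
on $G$, and gives that answer with probability at most $1/3$ on $G'$, then
$M\ge1/(3\theta)$.
\end{lemma}

\begin{proof}
Run the algorithm on both networks with the same internal randomness and with
coupled rounds. The two runs agree through the first $M$ rounds with
probability at least $1-M\theta$.
\end{proof}

We say that such an algorithm {\em distinguishes} $G$ from $G'$ in $M$ rounds.
A sound algorithm that learns $G$ distinguishes it from every
$\Delta$-network with a different edge set.

\begin{theorem}\label{thm:lower}
Let $G$ be any $\Delta$-network.
\begin{enumerate}
\item[(i)] There is a $\Delta$-network $G'$, obtained by adding or deleting
one edge, such that distinguishing $G$ from $G'$ takes at least
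$\Delta/(3\eta)$ active rounds. The same holds in the passive model with
$\pi$ in place of $\eta$.
\item[(ii)] For every edge $uv$ of $G$, there is a $\Delta^2$-network $G'$
without this edge such that distinguishing $G$ from $G'$ takes at least
$\Delta/(3\min\{\eta_u,\eta_v\})$ active rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a pair with $\sigma_{uv}=\eta$. Delete $uv$ if it is an edge, and
otherwise add it with probability $\Delta$. Use the same coins for all other
edges. The two partitions into clusters agree unless those other edges fail to
connect $u$ and $v$. This event has probability
$\sigma_{uv}/(1-p_{uv})\le\eta/\Delta$.

In the passive model, take a pair with $\pi_{uv}=\pi$ and also use the same
seeds. The infected sets agree unless the other edges infect exactly one of
$u$ and $v$. This event has probability $\pi_{uv}/(1-p_{uv})\le\pi/\Delta$.

(ii) Assume that $\eta_u\le\eta_v$, and take $x$ with $\sigma_{ux}=\eta_u$. If
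$x=v$, delete $uv$. Otherwise replace $uv$ by an edge $xv$ that uses the same
coin. If $xv$ was already an edge, the two parallel edges act as one edge with
probability at most $1-\Delta^2$. In all cases the partitions agree when the
edges of $G$ other than $uv$ connect $u$ and $x$. This fails with probability
at most $\sigma_{ux}/(1-p_{uv})\le\eta_u/\Delta$.
\end{proof}

Finally, we show that the factor $\eta^{-2}$ in Theorem~\ref{thm:exact} is
needed. Some changes to a network are visible only when two rare separations
occur in the same round.

\begin{theorem}\label{thm:square}
For every $\Delta\le1/2$ and $D\ge2$, there are two $\Delta$-networks on $2D$
vertices with different edge sets, maximum degree $D$, and the same separation
$\eta\le6\Delta^{D-1}$, such that distinguishing them takes at least
\[
\max\Big\{\frac1{48\,\eta^2},\ \frac1{108\,\Delta^{2D-2}}\Big\}
\]
active rounds.
\end{theorem}

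\begin{proof}
Take two disjoint cliques on $D$ vertices, with all probabilities $1-\Delta$.
Choose distinct vertices $a,a'$ in the first and $b,b'$ in the second. Form
$G$ by adding the edges $ab$ and $a'b'$, and $G'$ by adding $ab'$ and $a'b$,
all with probability $1/2$. The two networks are isomorphic.

Let $s$ be the probability that the active edges of one clique fail to connect
two given vertices of it. Then $\eta\le s$. Also $\eta\ge s/4$, since both
added edges are inactive with probability $1/4$.

To bound $s$, let $\ell=D-2$. A set in the first clique that consists of $a$
and $j$ vertices other than $a,a'$ has $D-1+j(\ell-j)$ edges to the rest of
the clique. By the union bound, and since $\ell2^{-\ell/2}<\ln3$,
\[
s\le\Delta^{D-1}\sum_{j=0}^{\ell}\binom\ell j2^{-j(\ell-j)}
\le2\Delta^{D-1}\big(1+2^{-\ell/2}\big)^\ell\le6\Delta^{D-1}.
\]

Now use the same coins inside the cliques of $G$ and $G'$. If the first clique
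connects $a$ and $a'$, give the same coin to the added edges of $G$ and $G'$
that share an end in the second clique. Otherwise give the same coin to those
that share an end in the first clique. The partitions agree if the first
clique connects $a$ and $a'$ or the second connects $b$ and $b'$. So they
differ with probability at most $s^2$, and Lemma~\ref{lemma:coupling} gives
the lower bound $1/(3s^2)$. The theorem follows from $s\le4\eta$ and
$s\le6\Delta^{D-1}$.
\end{proof}

For fixed $\Delta$ these networks have $n=O(\log(1/\eta))$. Hence no algorithm
learns all networks from $\poly(n/\Delta)\,\eta^{-c}$ rounds with $c<2$. The
theorem also shows that the factor $\Delta^{-2D}$ in the bounded-degree result
of~\cite{SF2017} is optimal up to a factor $O(\Delta^{-2})$.

\end{document}
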